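# The optimization of probability functions without a positive lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-gradient maximization of a smoothed probability function over a convex compact set is studied. Norkin's rate estimate for an α-concave objective, α < 1, carries the multiplier $(F_{\max}/F_{\min})^{1-\alpha}$ and is void when $F_{\min}=0$. Two ways of removing this multiplier are given.

With the same oracle and a positive initial value, the multiplier is replaced by an additive number of iterations. The resulting high-probability complexity is optimal among dimension-free bounds, up to a factor depending on α.

If the gain is concave in the decision and the smoothed probability is jointly quasi-concave in the decision and the level, raising the level during the run removes the additive cost too. For $N$ iterations from any starting point, the multiplier becomes 25 for bounded supergradients and $6\ln N$ for a square-integrable Lipschitz constant. A lower estimate with log-concave distributions shows that the first of these rates is optimal.

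**Keywords:** probability function, stochastic quasi-gradient method, α-concavity, quasi-concavity, continuation, minimax rate.

## Contents

1. Introduction
2. Properties of α-concave functions
3. Approximations with a variable level
4. Optimization of the probability function
5. Conclusions

## 1 Introduction

A decision $x$ taken under uncertainty is often judged by the chance $F_0(x)=\mathbf P\{f(x,\omega)\ge c\}$ that a random gain reaches a prescribed level. The indicator of this event has no useful derivative. One therefore smooths it with a kernel of width ε and maximizes the resulting function $F_\varepsilon$.

Norkin [13, Theorem 4.3] proved a global rate for this approach. Suppose that $F=F_\varepsilon$ is α-concave, $\alpha<1$, on a convex set of diameter $R$, and that its stochastic quasi-gradients have second moment at most $G^2$. With the best constant step, his estimate for $N$ iterations reads

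$$F_{\max}-\mathbf EF(\hat x)\le\Big(\frac{F_{\max}}{F_{\min}}\Big)^{1-\alpha}\frac{GR}{\sqrt N}.\tag{1}$$

The multiplier is governed by the worst feasible decision, and it is infinite in quite ordinary problems.

**Example 1.1** *(Sales target, after [13, Example 1.3]). Let $f(x,\omega)=\sum_i p_i\min(x_i,\omega_i)$ be the revenue from stocks $x_i$ under demands $\omega_i$ and prices $p_i>0$. For a kernel supported in $[-1,1]$, both $F_\varepsilon$ and its quasi-gradients vanish wherever $\sum_i p_ix_i<c-\varepsilon$. A quasi-gradient method started there never moves.*

The concavity theory of probability functions is due to Prékopa [14] and Borell [4], and stochastic quasi-gradient methods to Ermoliev [7]. Among later works, Kannan and Luedtke [10] treated nonconvex smoothed problems and obtained convergence to stationary points. Bardakci, Jalilzadeh, Lagoa and Shanbhag [3] obtained global rates for special constraints and uniform distributions. Hazan, Levy and Shalev-Shwartz [9] analyzed normalized gradients under a quasi-convexity condition on the sampled losses. Gower, Sebbouh and Loizou [8] and Kovalev [11] studied quasar-convex objectives. The negative of a positive α-concave function is quasar-convex, but the constant may degenerate as $F_{\min}\to0$, so this route also leaves a multiplier. We know of no published result that removes it.

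We prove the following.

* **Fixed level.** Keep the α-concavity and oracle assumptions of (1), allow $F_{\min}=0$, and let $F(x^0)\ge\delta F_{\max}$. Put $\psi(\delta)=(\delta^{1-\alpha}-\delta)/\alpha$ and let $\Gamma\ge\max(4,GR/F_{\max})$. For $\delta\le1/2$ and $\eta,\beta\le1/4$, the dimension-free complexity of reaching relative error η with confidence $1-\beta$ is
$$\Gamma^2\big(\eta^{-2}+\psi(\delta)^{-2}\big)\ln(1/\beta),$$
up to a factor depending on α (Theorems 4.1 and 4.4).
* **Moving level.** Let the gain be concave in $x$, and let the smoothed probability be jointly quasi-concave in $x$ and the level. Then the multiplier in (1) can be replaced by 25 for bounded supergradients (Theorem 4.2), and by $6\ln N$ for a square-integrable Lipschitz constant (Theorem 4.3). The start is arbitrary and no finite α is needed.
* **Minimax error.** Consider log-concave distributions and jointly concave gains that are $L$-Lipschitz in $x$ and have densities at most $M$. For the parabolic kernel and $0\le\varepsilon\le1/M\le LR$, we find the dimension-free minimax error up to absolute constants (Theorem 4.5).

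Several devices are borrowed. Evaluating gradients at the averaged point is due to Nesterov and Shikhman [12] and Cutkosky [5]. Evaluating them at a random point of each step comes from Zhang et al. [17] and from the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [6]; see also [1]. Gradual raising of a level is familiar from Rubinstein's cross-entropy method [15]. The lower estimates use a rarely answering oracle, as in Arjevani et al. [2], and Assouad's method [16].

## 2 Properties of α-concave functions

### 2.1 Notations

Throughout, $X\subset\mathbb R^n$ is convex and compact with diameter at most $R$, and $\Pi_X$ is the Euclidean projection onto $X$. The maximum of an objective $F$ on $X$ is $F^*=F(x^*)$. We write $y_+=\max(y,0)$.

**Condition A.** Let $\alpha<1$. The function $F\ge0$ is continuous on $X$, and $X_+=\{F>0\}$ is nonempty and convex. The function $h=F^\alpha/\alpha$ (or $h=\ln F$ if $\alpha=0$) is concave on $X_+$. At $x\in X_+$ an oracle returns a vector ξ such that, conditionally on the past,
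$$\mathbf E\xi=a(x):=F(x)^{1-\alpha}h'(x),\qquad \mathbf E\|\xi\|^2\le G^2,$$
where $h'(x)$ is a supergradient of $h$. Nothing is required of the oracle outside $X_+$.

By the chain rule [13, Lemma 2.4], this is the oracle used in (1). For $0\le v\le1$ put
$$\psi(v)=\frac{v^{1-\alpha}-v}{\alpha},\qquad D(v)=\tfrac12\min(v,1-v),$$
with $\psi(v)=v\ln(1/v)$ when $\alpha=0$.

### 2.2 The slope towards a maximum

**Lemma 2.1** *Under Condition A,*
$$\langle a(x),x^*-x\rangle\ge F^*\psi(F(x)/F^*),\qquad x\in X_+.$$
*Moreover, $0\le\psi(v)\le1-v$, and $\psi\ge\psi(v)/4$ on $[v-D(v)/2,\ v+3D(v)/2]$.*

**Proof.** For the first claim, multiply $h(x^*)-h(x)\le\langle h'(x),x^*-x\rangle$ by $F(x)^{1-\alpha}$.

Next, $\psi''(v)=-(1-\alpha)v^{-1-\alpha}<0$, $\psi(0)=\psi(1)=0$ and $\psi'(1)=-1$. The stated interval lies in $[3v/4,\ 1-(1-v)/4]$. The remaining claims follow by concavity. ∎

**Lemma 2.2** *Let $0<\delta\le1/2$ and $0<\eta\le1/4$. Define $v_0=\delta$ and $v_{j+1}=v_j+D(v_j)$, and let $J$ be the first index with $v_J\ge1-\eta$. Then*
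$$T:=\sum_{j<J}\frac1{\psi(v_j)}\le\frac6\eta+\frac{C_\alpha}{\psi(\delta)},\qquad C_\alpha=2\alpha^2+\frac9{(1-\alpha_+)^2}.$$

**Proof.** Write $\psi(v)=v^{1-\alpha_+}I(\ln(1/v))$, where $I(y)=\int_0^ye^{-|\alpha|s}ds$. The function $I$ is increasing and concave, and $I(y)\ge y/(1+|\alpha|y)$.

If $v_j\le1/2$, then $v_j=(3/2)^j\delta$ and $\ln(1/\delta)\le(1+j)\ln(1/v_j)$. Hence
$$\psi(\delta)/\psi(v_j)\le(1+j)(2/3)^{j(1-\alpha_+)}.$$
These ratios sum to at most $\big(1-(2/3)^{1-\alpha_+}\big)^{-2}\le9/(1-\alpha_+)^2$.

If $v_j>1/2$, then $1/\psi(v_j)\le2/(1-v_j)+2|\alpha|$. The numbers $1-v_j$ are halved at each step and exceed η for $j<J$. These terms therefore sum to at most
$$\frac4\eta+2|\alpha|\log_2\frac1\eta\le\frac4\eta+\frac{4|\alpha|}{\sqrt\eta}\le\frac6\eta+2\alpha^2.\qquad∎$$

## 3 Approximations with a variable level

### 3.1 Smoothing

Let $k$ be a continuous probability density on $\mathbb R$, bounded by $K$, and let $\tilde\chi$ be its distribution function. For $\varepsilon>0$ we regard the level as a second argument:
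$$\Phi(x,t)=\mathbf E\,\tilde\chi\big((f(x,\omega)-t)/\varepsilon\big),\qquad F_\varepsilon(x)=\Phi(x,c).$$

**Condition B.** The gain $f$ is measurable in ω and concave in $x\in X$. It has a jointly measurable supergradient $g(x,\omega)$ with $\|g(x,\omega)\|\le L(\omega)$ and $\mathbf EL(\omega)^2\le L^2$. The function Φ is quasi-concave on $X\times\mathbb R$.

Define
$$\xi(x,t,\omega)=\frac1\varepsilon k\Big(\frac{f(x,\omega)-t}\varepsilon\Big)g(x,\omega),\qquad a(x,t)=\mathbf E\xi(x,t,\omega),$$
$$\rho(x,t)=-\partial_t\Phi(x,t)=\frac1\varepsilon\mathbf E\,k\Big(\frac{f(x,\omega)-t}\varepsilon\Big).$$
At $t=c$ the vector ξ is Norkin's quasi-gradient. Its second moment is at most $G^2$, where $G=KL/\varepsilon$. We always have $\rho\le K/\varepsilon$. If each $f(x,\cdot)$ has a density bounded by $M$, then also $\rho\le M$.

### 3.2 Quasi-concavity of approximations

In [13] the α-concavity of $F_\varepsilon$ is derived from joint concavity of $f$ and a concavity property of the product measure $\mathbf P(d\omega)k(\tau)d\tau$. The same two properties give the quasi-concavity required in Condition B.

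We use Borell's criterion [4] (see also [13, Corollary 2.2]). Suppose that a measure μ on a convex subset of $\mathbb R^d$ has a positive density whose power $-1/d$ is convex. Then μ is quasi-concave: $\mu((1-\lambda)A_0+\lambda A_1)\ge\min(\mu(A_0),\mu(A_1))$ for convex sets $A_0,A_1$ and $0<\lambda<1$.

**Lemma 3.1** *Let $f$ be jointly concave on $X\times\Omega$, where $\Omega\subset\mathbb R^m$ is convex. If the product measure is quasi-concave, so is Φ. In particular, this holds if, for some $0<q\le1$,*

* *$\mathbf P$ has a positive density $p$ on Ω with $p^{-1/(m+1+q)}$ convex, and*
* *$k(\tau)$ is proportional to $(1-\tau^2)_+^q$.*

**Proof.** The value $\Phi(x,t)$ is the product measure of $\{(\omega,\tau):f(x,\omega)-\varepsilon\tau\ge t\}$. These sets are the sections of one convex set in $(x,t,\omega,\tau)$, which proves the first claim.

For the second, put $U=p^{-1/(m+1+q)}$, $W=1-\tau^2$ and $q'=q/(m+1)$. On $\Omega\times(-1,1)$ the function $(pk)^{-1/(m+1)}$ is a multiple of $U^{1+q'}W^{-q'}$. This expression is convex in $(U,W)$, increasing in $U$ and decreasing in $W$. Since $U$ is convex and $W$ is concave, Borell's criterion applies. ∎

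**Remark 3.1** *All log-concave densities are covered, with $q=1$. So is Student's distribution with more than one degree of freedom, with a suitable $q$.*

### 3.3 Differential properties of approximations

**Lemma 3.2** *Under Condition B, if $\Phi(x,t)\le\Phi(x^*,t^*)$, then*
$$\langle a(x,t),x^*-x\rangle\ge\rho(x,t)(t^*-t).$$

**Proof.** For $0<\lambda<1$, quasi-concavity and the supergradient inequality give
$$\Phi(x,t)\le\Phi\big(x+\lambda(x^*-x),\,t+\lambda(t^*-t)\big)\le\mathbf E\tilde\chi\Big(\frac{f-t+\lambda[\langle g,x^*-x\rangle-(t^*-t)]}\varepsilon\Big),$$
where $f$ and $g$ are taken at $(x,\omega)$. Subtract $\Phi(x,t)$, divide by λ and let $\lambda\to0$. Dominated convergence applies because $k$ is bounded and continuous. ∎

## 4 Optimization of the probability function

### 4.1 Problem formulation

We consider two problems. The first is to maximize $F$ under Condition A. The second is to maximize $F_\varepsilon$ under Condition B, where the method may choose the level $t$ in $\xi(x,t,\omega)$. This choice is free of cost: an iteration still uses one observation of ω, one value of $f$ and one supergradient.

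### 4.2 Stochastic quasi-gradient method

Choose times $0=s_0<\dots<s_N$, a number $b>0$, a continuously differentiable level $t(s)$, and a starting point $w^0=x(0)\in X$. Put $\theta_l=s_{l+1}-s_l$. Step $l=0,\dots,N-1$ has three parts.

1. Set $x(s)=w^l+e^{-(s-s_l)}(x(s_l)-w^l)$ for $s_l\le s\le s_{l+1}$.
2. Draw $\hat s_l$ uniformly from $[s_l,s_{l+1}]$, and obtain a fresh quasi-gradient $\xi^l$ at the point $x(\hat s_l)$ and level $t(\hat s_l)$.
3. Set $w^{l+1}=\Pi_X\big(w^l+\frac{\theta_lR^2}{2b}\xi^l\big)$.

The output is $\hat x=x(s_N)$, a weighted average of the points $w^l$. In the first problem there is no level, and below one reads $\Phi=F$ and $\dot t=0$.

Let $\mathbf E_l$ denote expectation conditional on the steps preceding step $l$. Those steps determine the whole trajectory on $[s_l,s_{l+1}]$. We write
$$\Phi_l=\Phi(x(s_l),t(s_l)),\qquad V_l=\|w^l-x^*\|^2/R^2\in[0,1],$$
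$$S(s)=\langle a,x^*-x(s)\rangle-\rho\,\dot t(s),$$
where $a$ and ρ are evaluated along the trajectory.

**Lemma 4.1** *During step $l$ the function Φ is absolutely continuous along the trajectory, and*
$$\frac{d\Phi}{ds}=\langle a,w^l-x(s)\rangle-\rho\dot t=S(s)-\langle a,x^*-w^l\rangle,\qquad \theta_l\mathbf E_l\xi^l=\int_{s_l}^{s_{l+1}}a\,ds.\tag{2}$$
*Under Condition A this is asserted while the trajectory stays in $X_+$. In addition,*
$$b(V_{l+1}-V_l)\le-\theta_l\langle\xi^l,x^*-w^l\rangle+\frac{\theta_l^2R^2}{4b}\|\xi^l\|^2,\tag{3}$$
$$b|V_{l+1}-V_l|\le\theta_lR\|\xi^l\|.\tag{4}$$

**Proof.** The point $x(s)$ moves along a segment with velocity $w^l-x(s)$. A continuous concave function is absolutely continuous on a segment. Outside a countable set, its derivative along the segment is given by any of its supergradients.

Apply this to $h$, or to each $f(\cdot,\omega)$, and use the chain rule and Fubini's theorem. This gives the first formula in (2). The second holds because $\hat s_l$ is uniform.

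The projection is nonexpansive, which gives (3). Together with $|V_{l+1}-V_l|\le2\|w^{l+1}-w^l\|/R$, it also gives (4). ∎

### 4.3 Rate of convergence at a fixed level

Let $\Gamma\ge1$ be a number with $GR\le\Gamma F^*$. We first show that one run raises the objective by a definite amount.

**Lemma 4.2** *Assume Condition A. Let $0<v<1$, $D=D(v)$, $u\ge1$ and $F(x(0))\ge vF^*$. Take*
$$N=\big\lceil u\,(96\Gamma/\psi(v))^2\big\rceil,\qquad\theta_l=\theta=\frac{8D}{N\psi(v)},\qquad b=\theta GR\sqrt{N/u}.$$
*Then $F(\hat x)\ge(v+D)F^*$ with probability at least $1-2e^{-u}$.*

**Proof.** Dividing $F,\xi,G,b$ by $F^*$ leaves the iterates unchanged, so let $F^*=1$. The parameters satisfy
$$3bu=\frac{24DGR}{\psi(v)}\sqrt{\frac uN}\le\frac D4,\qquad\theta GR\le\frac D{12}.$$

Let $i_-$ be the first $l$ with $\Phi_l<v-D/4$, or $N$ if there is none. Inside $X_+$ we have $|d\Phi/ds|\le GR$. So during a step $l<i_-$ the objective changes by at most $D/12$ and remains positive, and (2) applies.

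For $|z|\le1$ we have $e^z\le1+z+\frac34z^2$. Using (3), (4), (2) and Lemma 2.1, we obtain for $l<i_-$
$$\begin{aligned}\mathbf E_le^{V_{l+1}-V_l}&\le1-\frac1b\int_{s_l}^{s_{l+1}}\langle a,x^*-w^l\rangle ds+\Big(\frac{\theta GR}b\Big)^2\\&\le\exp\Big\{\frac1b\Big(\Phi_{l+1}-\Phi_l-\int_{s_l}^{s_{l+1}}\psi(\Phi)\,ds\Big)+\frac uN\Big\}.\end{aligned}$$
The last exponent is known before step $l$. Hence $e^{Q_l}$, stopped at $i_-$, is a supermartingale, where
$$Q_l=V_l+\frac1b\Big(\int_0^{s_l}\psi(\Phi)\,ds-\Phi_l\Big)-\frac{lu}N.$$

Let $i_+$ be the first $l\le i_-$ with $\Phi_l\ge v+5D/4$, or $i_-$ if there is none. Apply the maximal inequality for nonnegative supermartingales from time 0 and from time $i_+$. With probability at least $1-2e^{-u}$, we have $Q_l-Q_i\le u$ for both $i\in\{0,i_+\}$ and all $i\le l\le i_-$. Since $b(1+2u)\le D/4$, on this event
$$\Phi_l\ge\Phi_i+\int_{s_i}^{s_l}\psi(\Phi)\,ds-D/4.\tag{5}$$

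Taking $i=0$ shows that $i_-=N$ and that all $\Phi_l\ge v-D/4$. Suppose that no $\Phi_l$ reaches $v+5D/4$. Then Φ stays in $[v-D/2,v+3D/2]$, where $\psi\ge\psi(v)/4$. Now (5) gives $\Phi_N\ge v+2D-D/4$, a contradiction. Thus $\Phi_{i_+}\ge v+5D/4$, and (5) with $i=i_+$ gives $\Phi_N\ge v+D$. ∎

**Theorem 4.1** *Assume Condition A. Let $0<\delta\le1/2$, $0<\eta,\beta\le1/4$, and suppose that the starting point satisfies $F(x^0)\ge\delta F^*$. Successive runs of the method produce $\hat x$ with*
$$\mathbf P\{F(\hat x)\ge(1-\eta)F^*\}\ge1-\beta,$$
*using at most*
$$10^4\,\Gamma^2\Big(\frac6\eta+\frac{C_\alpha}{\psi(\delta)}\Big)^2\ln\frac2\beta$$
*oracle calls.*

**Proof.** Take $v_j,J,T$ from Lemma 2.2. Put $\pi_j=1/(T\psi(v_j))$, so that $\sum_{j<J}\pi_j=1$, and let $\Lambda=\ln(2/\beta)\ge1$. For $j=0,\dots,J-1$, apply Lemma 4.2 with $v=v_j$ and $u=\Lambda/\pi_j$, starting each run at the previous output.

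Since $e^{-\Lambda/\pi_j}\le\pi_je^{-\Lambda}$, the total failure probability is at most $2e^{-\Lambda}=\beta$. Run $j$ uses at most $10^4\Gamma^2\Lambda T/\psi(v_j)$ calls. The total is at most $10^4\Gamma^2\Lambda T^2$, and Lemma 2.2 completes the proof. ∎

**Remark 4.1** *Estimate (1) multiplies the cost $\Gamma^2\eta^{-2}$ by $(F_{\max}/F_{\min})^{2(1-\alpha)}$. In Theorem 4.1 the coefficient of $\eta^{-2}$ does not depend on α or δ, and the cost of a poor start is additive. For $\alpha<0$ that cost grows like $\delta^{-2}$ rather than $\delta^{-2(1-\alpha)}$. Taking $\beta=\eta$ gives mean relative error at most $2\eta$.*

### 4.4 Rate of convergence with a moving level

At a sufficiently low level, any decision has about as large a probability as the optimal decision has at level $c$, or larger. We start at such a level and raise it slowly enough to preserve this probability.

**Theorem 4.2** *Assume Condition B with $L(\omega)\le L$, and let $\rho\le M$. For every $N\ge1$ there are parameters of the method, depending only on $N,K,L,M,R,\varepsilon$, such that from every starting point*
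$$F_\varepsilon^*-\mathbf EF_\varepsilon(\hat x)\le25\,LR\sqrt{\frac{KM}{\varepsilon N}}.$$
*In particular, the always admissible choice $M=K/\varepsilon$ gives the bound $25\,GR/\sqrt N$.*

**Proof.** We may assume $M\le K/\varepsilon$. Put
$$A=KL^2R^2/\varepsilon,\qquad b=\sqrt{AM/N},\qquad d=8b/M\ge8LR/\sqrt N.$$
We must bound the error by $25b$. Let $t^*=c+d$ and $v=\Phi(x^*,t^*)$. Then
$$v\ge F_\varepsilon^*-Md=F_\varepsilon^*-8b.$$
Since $f(x,\omega)\ge f(x^*,\omega)-LR$, every $x\in X$ satisfies
$$\Phi(x,t^*-LR)\ge v.\tag{6}$$
If $d\ge LR$, every point has error at most $8b$. So assume $d<LR$, which forces $N>64$.

*The schedule.* Set
$$\Delta(s)=LRe^{-s/2},\quad t(s)=t^*-\Delta(s),\quad s_l=6\ln(1+l\nu),\quad\nu=\frac{(LR/d)^{1/3}-1}N.$$
Then $\dot t=\Delta/2$ and $\Delta_l:=\Delta(s_l)=LR(1+l\nu)^{-3}$. In particular $\Delta_N=d$ and $t(s_N)=c$. Also $\nu\le\frac12N^{-5/6}\le1/64$. Therefore
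$$\theta_l\le\frac{6\nu}{1+l\nu}\le\frac{6.1\,\nu}{1+(l+1)\nu}\le\frac{6.1}N\Big(\frac{\Delta_{l+1}}d\Big)^{1/3}.\tag{7}$$
Since $\Delta_{l+1}\ge d$ and $A/(Nd)=b/8$, it follows that
$$\theta_lA/b\le\Delta_{l+1}.\tag{8}$$

*The potential.* Define $Y_l=v-\Phi_l+b(V_l-1)$. By (6), $Y_0\le0$. We shall estimate the growth of $(Y_l)_+^3$.

Fix $l$, and abbreviate $\theta=\theta_l$ and $\Delta=\Delta_{l+1}$. With $\omega^l$ the observation made in this step, put
$$Z=\frac{\theta LR}\varepsilon\,k\Big(\frac{f(x(\hat s_l),\omega^l)-t(\hat s_l)}\varepsilon\Big),\qquad r=\int_{s_l}^{s_{l+1}}\rho\,ds,\qquad W=\frac{\theta^2A^2r}\Delta.$$
Then $\theta R\|\xi^l\|\le Z\le\theta A/(LR)$ and $\mathbf E_lZ=LRr$. Since $\Delta\le LR$,
$$\mathbf E_lZ^2\le\theta Ar,\qquad\mathbf E_lZ^3\le W.$$

We have $\|a\|\le L\rho$ and $0\le\dot t\le LR/2$. By (2), the total variation of Φ during the step is at most $\frac32\mathbf E_lZ$. By (4), the increment $H=Y_{l+1}-Y_l$ satisfies $|H|\le Z+\frac32\mathbf E_lZ$. Minkowski's inequality gives
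$$\mathbf E_lH^2\le\tfrac{25}4\theta Ar,\qquad\mathbf E_l|H|^3\le\tfrac{125}8W.\tag{9}$$
There are two cases, and the preceding steps determine which one occurs.

*Case 1: $\Phi\ge v$ at some time of the step.* Then $Y_{l+1}\le v-\Phi_{l+1}\le\frac32\mathbf E_lZ$. Hence $(Y_{l+1})_+^3\le\frac{27}8W$.

*Case 2: $\Phi<v$ throughout the step.* Lemma 3.2 gives $S(s)\ge\rho\Delta(s)/2\ge\rho\Delta/2$. From (2), (3) and (8),
$$\mathbf E_lH\le-\frac{r\Delta}2+\frac{\theta Ar}{4b}\le-\frac{r\Delta}4.$$
Put $y=(Y_l)_+$. Taylor's formula gives $(Y_l+H)_+^3\le y^3+3y^2H+3yH^2+|H|^3$. Using (9) and maximizing over $y$, we obtain
$$\mathbf E_l(Y_{l+1})_+^3-y^3\le-\tfrac34r\Delta y^2+\tfrac{75}4\theta Ary+\tfrac{125}8W\le\big(\tfrac{1875}{16}+\tfrac{125}8\big)W.$$

In both cases, therefore, $\mathbf E_l(Y_{l+1})_+^3\le(Y_l)_+^3+133W$.

*Summation.* By $r\le M\theta$ and (7),
$$W\le\frac{6.1^3MA^2}{dN^3}=\frac{6.1^3b^3}{8N}.$$
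Thus $\mathbf E(Y_N)_+^3\le133\cdot6.1^3b^3/8\le(16b)^3$, and $\mathbf EY_N\le16b$. Since $F_\varepsilon(\hat x)=\Phi_N\ge v-Y_N-b$, the error is at most $8b+16b+b=25b$. ∎

Under the moment assumption of [13] on the Lipschitz constant, we lose only a logarithm.

**Theorem 4.3** *Assume Condition B and let $N\ge2$. There are parameters of the method, depending only on $N,K,L,R,\varepsilon$, such that from every starting point*
$$F_\varepsilon^*-\mathbf EF_\varepsilon(\hat x)\le6\,\frac{GR\ln N}{\sqrt N},\qquad G=KL/\varepsilon.$$

**Proof.** Take
$$d=\frac{LR}{\sqrt N},\quad t^*=c+d,\quad t(s)=t^*-Nde^{-s},\quad\theta_l=\theta=\frac{\ln N}N,\quad b=\frac{\theta GR\sqrt N}2.$$
Then $t(s_N)=c$ and $\dot t=t^*-t$. We have $\Phi(x^*,t^*)\ge F_\varepsilon^*-GR/\sqrt N$. The inequality $(y-z)_+\le y^2/(4z)$ for $z>0$ gives
$$\Phi(x^*,t^*)-\Phi_0\le\frac K\varepsilon\,\mathbf E\big(L(\omega)R-Nd\big)_+\le\frac{GR}{4\sqrt N}.$$
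So $v=F_\varepsilon^*-\frac54GR/\sqrt N$ exceeds neither $\Phi_0$ nor $\Phi(x^*,t^*)$.

Suppose $\Phi_N<v$, and let $s'$ be the last time at which $\Phi\ge v$. By Lemma 3.2, $S(s)\ge0$ after $s'$. Integrate (2) from $s'$ to $s_N$. The incomplete first step contributes at most $\theta GR$ to the loss, and we apply (3) to the remaining steps. This yields
$$v-\Phi_N\le\theta GR+b+\frac{\theta^2R^2}{4b}\sum_{l<N}\|\xi^l\|^2+\max_{0\le i\le N}(B_N-B_i),$$
where $B_i=\theta\sum_{l<i}\langle\mathbf E_l\xi^l-\xi^l,x^*-w^l\rangle$. The right side is nonnegative, so the inequality also holds when $\Phi_N\ge v$.

The sequence $B_i$ is a martingale with $\mathbf EB_N=0$ and $\mathbf EB_N^2\le N(\theta GR)^2$. By Doob's inequality, the last term has mean at most $2\theta GR\sqrt N$. Hence
$$v-\mathbf E\Phi_N\le\theta GR(1+3\sqrt N)\le4GR\ln N/\sqrt N.$$
It remains to use $5/4\le2\ln N$. ∎

### 4.5 Lower estimates

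First we show that both terms in Theorem 4.1 are necessary.

**Theorem 4.4** *Let $\alpha<1$, $0<\delta\le1/2$, $0<\eta,\beta\le1/4$ and $\Gamma\ge4$. Consider a possibly randomized method that sees $F$ only through $N$ oracle calls in $X$. Suppose that it achieves the guarantee of Theorem 4.1 for all problems satisfying its hypotheses, in every dimension. Then*
$$N\ge\frac{\Gamma^2}{72\,\mu^2}\ln\frac1{2\beta},\qquad\mu=\min(\eta,\psi(\delta)).$$

**Proof.** Let $X$ be the unit ball, $R=2$, $x^0=0$ and $G=\Gamma/2\ge2$. Take $F(x)=\varphi(\langle z,x\rangle)$, where $z$ is uniform on the unit sphere.

If $\mu=\eta$, let $\varphi(s)=1-2\eta+2\eta s$. This function is affine and nonnegative on $[-1,1]$, so $F$ is α-concave.

Otherwise let φ solve
$$\varphi'=\min(2,\kappa\varphi^{1-\alpha}),\qquad\varphi(0)=\delta,\qquad\kappa=2\int_\delta^1v^{\alpha-1}dv,$$
and keep it constant beyond any point where it reaches 0 or 1. It reaches 1 no later than $s=\int_\delta^1(\frac12+v^{\alpha-1}/\kappa)\,dv\le1$. The function $\varphi^{\alpha-1}\varphi'$ is nonincreasing where $\varphi>0$, so $F$ is again α-concave.

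In both cases $F^*=1$, $\delta\le\varphi(0)<1-\eta$, $\varphi'(0)=2\mu$ and $0\le\varphi'\le2$, with right derivatives at kinks. Choose $\tau>0$ such that $\varphi<1-\eta$ and $\varphi'\le3\mu$ on $[-\tau,\tau]$.

Let the oracle return $G^2z/\varphi'$ with probability $(\varphi'/G)^2$, and zero otherwise, where $\varphi'$ is taken at $\langle z,x\rangle$. This oracle satisfies Condition A.

Consider the $N$ queries and the output that the method produces when all answers are zero. These points are independent of $z$. For $n\ge2(N+1)/\tau^2$, Chebyshev's inequality shows that they all satisfy $|\langle z,x\rangle|\le\tau$ with probability at least $1/2$. On that event the actual answers are all zero with probability at least
$$(1-9\mu^2/G^2)^N\ge\exp(-18N\mu^2/G^2),$$
and then the method fails. Thus $\beta\ge\frac12\exp(-72N\mu^2/\Gamma^2)$. ∎

Now we allow arbitrary use of the observations. Fix $k(\tau)=\frac34(1-\tau^2)_+$. Let $\mathcal P$ be the class of problems, in all dimensions, with the following properties:

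* $X$ has diameter at most $R$;
* $f$ is jointly concave and has a measurable supergradient in $x$ of norm at most $L$;
* $\mathbf P$ has a log-concave density;
* every $f(x,\cdot)$ has a density bounded by $M$.

A method knows $X,f,c$ and receives $N$ independent observations of ω.

**Theorem 4.5** *Let $0\le\varepsilon\le1/M\le LR$, and put*
$$\mathcal R=\min\Big\{1,\ \Big(\frac{M^2L^2R^2}N\Big)^{1/3},\ LR\sqrt{\frac M{\varepsilon N}}\Big\},$$
*omitting the last term when $\varepsilon=0$. Then*
$$\frac{\mathcal R}{2000}\le\inf_{\text{methods}}\ \sup_{\mathcal P}\ \big(F_\varepsilon^*-\mathbf EF_\varepsilon(\hat x)\big)\le24\,\mathcal R.$$

**Proof.** Put $\varepsilon_N=(L^2R^2/(MN))^{1/3}$. The last two terms in $\mathcal R$ are $M\varepsilon_N$ and $M\varepsilon_N\sqrt{\varepsilon_N/\varepsilon}$.

*Upper estimate.* By Lemma 3.1, Theorem 4.2 applies for every positive width, and $25\sqrt K<22$. If $\varepsilon\ge\varepsilon_N$, apply it directly. Otherwise apply it with width $\varepsilon_N$. Since $|F_{\varepsilon_N}-F_\varepsilon|\le M\varepsilon_N$, the error is then at most $24M\varepsilon_N$. The error also never exceeds 1.

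*Lower estimate.* Let $\bar\varepsilon=\min(1/M,\max(\varepsilon,\varepsilon_N))$. Measure $f$ in units of $\bar\varepsilon$ and $x$ in units of $\bar\varepsilon/L$. This leaves $\mathcal R$ unchanged, and in the new units
$$L=1,\qquad\varepsilon\le1,\qquad M\le1\le R,\qquad\mathcal R=M\min(1,\varepsilon_N^{3/2}).$$

Put $n=\lfloor R^2\rfloor\ge R^2/2$, $\lambda=M/(2n)$ and $\kappa=\frac1{10}\min(1,\varepsilon_N^{3/2})$. Take
$$X=[-\tfrac12,\tfrac12]^n,\qquad c=2,\qquad f(x,\omega)=\min_{j\le n}\min(\omega_j^+-x_j,\ \omega_j^-+x_j).$$
Let $P_0$ and $P_1$ be the distributions on $[0,\infty)$ with hazard rates
$$\lambda_0(y)=\lambda,\qquad\lambda_1(y)=\lambda e^{-\kappa(5-y)_+}.$$
Both rates are nondecreasing and log-concave, so the densities $\lambda_i(y)\exp(-\int_0^y\lambda_i)$ are log-concave.

For $\sigma\in\{-1,1\}^n$ take independent pairs $(\omega_j^+,\omega_j^-)$, with law $P_1\otimes P_0$ if $\sigma_j=1$ and $P_0\otimes P_1$ otherwise. Then $-\ln\mathbf P\{f(x,\omega)\ge t\}$ is the sum of the $2n$ integrated hazard rates, evaluated at the points $t\pm x_j$. Its derivative in $t$ is at most $2n\lambda=M$. So each of these problems belongs to $\mathcal P$.

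For $1\le t\le3$ this sum is at most $Mt\le3$, and its arguments lie in $[\frac12,\frac72]$. On that interval
$$\lambda_0-\lambda_1\ge\lambda(1-e^{-3\kappa/2})\ge\lambda\kappa.$$
Replacing $x$ by $\sigma/2$ therefore decreases the sum by at least $\lambda\kappa\|x-\sigma/2\|_1$. The function $F_\varepsilon$ is an average of probabilities at levels in $[1,3]$. Hence
$$F_\varepsilon^*-F_\varepsilon(x)\ge e^{-3}\lambda\kappa\,\|x-\sigma/2\|_1.\tag{10}$$

For $\{i,i'\}=\{0,1\}$, the Kullback–Leibler divergence is
$$\mathrm{KL}(P_i\|P_{i'})=\int_0^\infty P_i([y,\infty))\Big(\lambda_i\ln\frac{\lambda_i}{\lambda_{i'}}-\lambda_i+\lambda_{i'}\Big)dy.$$
The bracket is at most $\lambda\kappa^2(5-y)_+^2/2$, so the divergence is at most $21\lambda\kappa^2$. If two sign vectors differ in one coordinate, the divergence between the laws of the whole sample is at most
$$42N\lambda\kappa^2\le42\kappa^2/\varepsilon_N^3\le0.42.$$
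By Pinsker's inequality their total variation distance is below $1/2$.

Since $|\hat x_j-\frac12|+|\hat x_j+\frac12|\ge1$, the mean errors in coordinate $j$ under these two sign vectors sum to at least $1/2$. Thus the average of $\mathbf E\|\hat x-\sigma/2\|_1$ over σ is at least $n/4$. By (10), some problem has error at least
$$e^{-3}M\kappa/8=e^{-3}\mathcal R/80\ge\mathcal R/2000.\qquad∎$$

## 5 Conclusions

The smallest value of a probability function need not enter the cost of maximizing it. For an α-concave objective with a fixed-level oracle, only the initial value matters. It enters additively through $\psi(\delta)^{-2}$, and no dimension-free bound can avoid this term. Under joint quasi-concavity in the decision and the level, moving the level removes the dependence on both the initial value and α. With bounded supergradients the resulting rate is optimal on the class of Theorem 4.5, even among methods that use the whole sample.

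The schedules require known problem constants and a horizon or accuracy fixed in advance. The lower estimates allow the dimension to be large. We have not determined the best dependence of $C_\alpha$ on α, or whether the logarithm in Theorem 4.3 is necessary.
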